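# THE EXACT ORDER OF THE $(\alpha,\beta)$-MIXING COEFFICIENT OF INDEPENDENTLY REPLICATED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling independent copies of a random sequence leaves its $\rho$-mixing coefficients unchanged. We ask what it does to the $(\alpha,\beta)$-mixing coefficients. For positive $\alpha,\beta$ with $\alpha+\beta=1$, we express the coefficient of $m$ copies through a single copy, up to constant factors that do not depend on $m$, on $(\alpha,\beta)$ or on the distribution. For fixed $(\alpha,\beta)$, infinitely many copies have a coefficient of order $\max\{\lambda,\rho\}$, where $\lambda$ is the coefficient of one copy and $\rho$ is its maximal correlation. In the worst case, $m$ copies raise $\lambda\leqslant1$ to the order $\min\{m^{|\alpha-\beta|/2}\lambda,\ \lambda^{\frac1{2\alpha}\wedge\frac1{2\beta}}\}$. For infinitely many copies we also find the order of the coefficient, truncated at 1, for every other fixed $(\alpha,\beta)\in[0,1)^2$.

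*Mathematics subject classification (2020):* 60E15, 60G50, 62G08.

*Keywords and phrases:* $(\alpha,\beta)$-mixing sequence, replicated errors, tensorization, maximal correlation, Hoeffding decomposition.

## 1. Introduction

A regression experiment is often run several times on the same design. The errors within one run are then serially dependent, while different runs are independent. With $m$ runs, the model is

$$Y_{ni}^{(j)}=g(x_{ni})+\varepsilon_i^{(j)},\qquad 1\leqslant i\leqslant n,\quad 1\leqslant j\leqslant m, \tag{1.1}$$

where the sequences $\{\varepsilon_i^{(j)},i\geqslant1\}$ are independent copies of one sequence $\{\varepsilon_i,i\geqslant1\}$. If $\widetilde Y_{ni}$ is the mean or the median of the $m$ responses at $x_{ni}$, the weighted estimator of Georgiev (1985) becomes

$$g_n(x)=\sum_{i=1}^nw_{ni}(x)\widetilde Y_{ni}. \tag{1.2}$$

For a single run with $(\alpha,\beta)$-mixing errors, Samura et al. (2024) studied the complete consistency and asymptotic normality of this estimator. With $m$ runs, the errors in (1.2) are functions of the vectors $(\varepsilon_i^{(1)},\dots,\varepsilon_i^{(m)})$. How fast does this vector sequence mix, and does the mixing assumption of Samura et al. (2024) survive when $m$ is large?

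We begin with the definitions. For $\sigma$-algebras $\mathcal A,\mathcal B$ and $0\leqslant\alpha,\beta<1$, put

$$\lambda_{\alpha,\beta}(\mathcal A,\mathcal B)=\sup\frac{|EXY-EXEY|}{\|X\|_{1/\alpha}\|Y\|_{1/\beta}},$$

where $1/0=\infty$ and the supremum is over nonzero bounded real $X$ and $Y$, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively. When $\alpha+\beta=1$ we write simply $\lambda$. The maximal correlation is $\rho=\lambda_{1/2,1/2}$.

**DEFINITION 1.1.** Let $\alpha+\beta=1$ and $\mathcal F_a^b=\sigma(\varepsilon_i,a\leqslant i\leqslant b)$. Put $\lambda(n)=\sup_{k\geqslant1}\lambda(\mathcal F_1^k,\mathcal F_{k+n}^\infty)$, and define $\rho(n)$ in the same way. We call $\{\varepsilon_i\}$ $(\alpha,\beta)$-mixing when $\lambda(n)\to0$.

**DEFINITION 1.2.** Pairs $(\mathcal A_j,\mathcal B_j)$ are called independent if the $\sigma$-algebras $\mathcal A_j\vee\mathcal B_j$ are independent. For $m\in\mathbb N\cup\{\infty\}$, take $m$ independent copies $(\mathcal A_j,\mathcal B_j)$ of $(\mathcal A,\mathcal B)$ on a product space and set

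$$\lambda^{[m]}_{\alpha,\beta}(\mathcal A,\mathcal B)=\lambda_{\alpha,\beta}\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big).$$

The vector of errors in (1.1) thus has the coefficients $\lambda^{[m]}(n)=\sup_k\lambda^{[m]}(\mathcal F_1^k,\mathcal F_{k+n}^\infty)$.

The coefficients $\lambda_{\alpha,\beta}$ go back to Bradley and Bryc (1985), who compared them by interpolation. Cai (1991) used them in conditional density estimation; Yu (2016) obtained a Rosenthal-type inequality, which Samura et al. (2024) applied under the assumption

$$\sum_{n=1}^\infty\lambda(n)^\theta<\infty,\qquad\theta=\frac1{2\alpha}\wedge\frac1{2\beta}. \tag{1.3}$$

For independent pairs, Csáki and Fischer (1963) proved that the maximal correlation of the joins is the supremum of the individual maximal correlations; Witsenhausen (1975) gave another proof; Peyre (2010) obtained bounds for families that are not independent. Bradley (2005) collects the rules for the other classical coefficients, in which the supremum becomes a sum or a product.

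For $\alpha+\beta=1$, put $p=\max\{1/\alpha,1/\beta\}$. The standard tools give $\lambda^{[m]}\leqslant m\lambda$ by the triangle inequality, and $\lambda^{[\infty]}\leqslant2\rho^{2/p}\leqslant4\lambda^{1/(p-1)}$ by interpolation. We shall see that both bounds can have the wrong order when $p>2$.

The closest sharp result known to us concerns the case $\mathcal A_j=\mathcal B_j$. Bourgain (1980) showed that the Hoeffding projections are bounded on $L_p$, and Kwapień (2010) obtained the bound $(Cp/\log p)^d$ for order $d$. We treat an arbitrary pair $(\mathcal A,\mathcal B)$ and obtain matching upper and lower bounds for that pair.

Two ideas in the proof are borrowed. Continuing a product operator to complex values of a parameter follows Beckner (1975) and Pisier (1982). The use of $E|1+Z|^p$, and the weight in (2.1) below, come from the moment estimates of Latała (1997).

Section 2 states the results and works out two examples, and Section 3 contains the proofs.

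The letters $c$ and $C$ stand for positive absolute constants, except in Theorem 2.3 and its proof, where they may depend on $(\alpha,\beta)$. We write $a\asymp b$ for $cb\leqslant a\leqslant Cb$, $a\wedge b$ for the minimum, $I(B)$ for the indicator of $B$, and $\|S\|_{q\to p}$ for the norm of an operator from $L_q$ to $L_p$.

## 2. Main results and examples

### 2.1. Main results

Since $\lambda_{\alpha,\beta}(\mathcal A,\mathcal B)=\lambda_{\beta,\alpha}(\mathcal B,\mathcal A)$, the ordering of $\alpha$ and $\beta$ in the following assumption is no restriction.

**ASSUMPTION A.** $0<\beta\leqslant\alpha$ and $\alpha+\beta=1$. Thus $p=1/\beta\geqslant2$ and $\theta=1/(2\alpha)$.

For $\mathcal B$-measurable $Y$, write

$$\Delta Y=E(Y\mid\mathcal A)-EY.$$

By duality, $\lambda=\|\Delta\|_{p\to p}\leqslant2$ and $\rho=\|\Delta\|_{2\to2}$.

Let $u,v$ be real numbers and let $Y$ be real and $\mathcal B$-measurable. We call the triple $(u,v,Y)$ *admissible* if

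$$1\leqslant u\leqslant v\leqslant m,\qquad u\leqslant p/2,\qquad vEY^2\leqslant1,\qquad vE|Y|^p\leqslant1.$$

Define

$$M_m(\mathcal A,\mathcal B)=\sup\Big\{u\,(v/u)^{u/p}\,\|\Delta Y\|_{p/u}:\ (u,v,Y)\text{ admissible}\Big\}. \tag{2.1}$$

This quantity involves only one copy of $(\mathcal A,\mathcal B)$. It equals $\lambda$ when $m=1$, and it equals $\rho$ for every $m$ when $p=2$.

Hölder's inequality gives $vE|Y|^s\leqslant1$ for $2\leqslant s\leqslant p$. Hence, with $s=p/u$,

$$u(v/u)^{u/p}\|\Delta Y\|_{s}\leqslant u^{1-1/s}\|\Delta\|_{s\to s},\qquad u^{1-1/s}\leqslant m\wedge\frac p{\log p}. \tag{2.2}$$

The last bound follows from $u^{1-1/s}=s^{1/s}(p/s)e^{-(\log p)/s}$, since $s^{1/s}\leqslant e^{1/e}$ and $xe^{-x}\leqslant1/e$.

Our first result determines the coefficient of $m$ copies.

**THEOREM 2.1.** *Suppose that Assumption A holds, and let $m\in\mathbb N\cup\{\infty\}$.*

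*(i) For any $m$ independent pairs,*

$$\lambda\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)\leqslant600\sup_jM_m(\mathcal A_j,\mathcal B_j).$$

*(ii) For every pair $(\mathcal A,\mathcal B)$,*

$$\lambda^{[m]}(\mathcal A,\mathcal B)\asymp1\wedge M_m(\mathcal A,\mathcal B),$$

*with constants independent of $m$, $\alpha$, $\beta$, $\mathcal A$ and $\mathcal B$.*

For fixed $(\alpha,\beta)$ and infinitely many copies, the answer simplifies.

**COROLLARY 2.1.** *Under Assumption A, every pair $(\mathcal A,\mathcal B)$ satisfies*

$$\max\{\lambda,\ c(1\wedge\sqrt p\,\rho)\}\leqslant\lambda^{[\infty]}\leqslant600\,\frac p{\log p}\max\{\lambda,\rho\}.$$

*The order $p/\log p$ cannot be improved.*

Next we find the worst possible growth when only $\lambda$ is known. For $m\in\mathbb N$ and $0<\eta\leqslant1$, let $W_m(\eta)$ be the supremum of $\lambda(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)$ over all families of $m$ independent pairs with $\lambda(\mathcal A_j,\mathcal B_j)\leqslant\eta$.

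**THEOREM 2.2.** *Under Assumption A,*

$$W_m(\eta)\asymp\min\Big\{1,\ \sqrt{m\wedge p}\;m^{(\alpha-\beta)/2}\eta,\ \sqrt p\,\eta^\theta\Big\},$$

*with absolute constants. The lower bound is attained by identical copies.*

Thus, for fixed $\alpha\neq\beta$, the worst loss grows like $m^{|\alpha-\beta|/2}$ until the coefficient reaches the order $\eta^\theta$. The exponent $\theta$ is exactly the one in (1.3). We can now answer the question about the errors in (1.1).

**COROLLARY 2.2.** *Fix $0<\alpha,\beta<1$ with $\alpha+\beta=1$, and let $\{\varepsilon_i\}$ be $(\alpha,\beta)$-mixing.*

*(i) $\lambda^{[\infty]}(n)=O(\lambda(n))$ if and only if $\rho(n)=O(\lambda(n))$.*

*(ii) Always $\lambda^{[\infty]}(n)=O(\lambda(n)^\theta)$. For every nonincreasing sequence $r(n)\in(0,1]$ tending to zero, there are errors with mean zero and variance one, not necessarily stationary, such that $\lambda(n)=r(n)$ and $\lambda^{[\infty]}(n)\geqslant c\,r(n)^\theta$ for all $n\geqslant1$.*

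*(iii) If $\sum_n\lambda(n)^{\theta^2}<\infty$, then $\sup_m\sum_n\lambda^{[m]}(n)^\theta<\infty$. This implication fails if $\theta^2$ is replaced by any larger exponent.*

**REMARK 2.1.** By (iii), condition (1.3) is preserved uniformly in $m$ for all sequences only when $\alpha=\beta=1/2$. This concerns the mixing assumption itself. Conclusions that can be derived from $\rho(n)$ alone are not affected by replication.

**REMARK 2.2.** For a stationary reversible Markov chain, $\lambda(n)$ is the $L_p$ norm of a self-adjoint operator. Duality and interpolation give $\rho(n)\leqslant\lambda(n)$, so the rate is preserved up to the factor $600p/\log p$.

Our last result leaves the line $\alpha+\beta=1$. Part (i) is classical and is included to complete the picture.

**THEOREM 2.3.** *Let $0\leqslant\beta\leqslant\alpha<1$ and $p=1/(1-\alpha)$. For every pair $(\mathcal A,\mathcal B)$, the following hold with constants depending only on $(\alpha,\beta)$.*

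*(i) If $\alpha\leqslant1/2$, then $\lambda^{[\infty]}_{\alpha,\beta}\asymp\rho$.*

*(ii) If $\alpha>1/2$ and $\alpha+\beta<1$, then $\lambda^{[\infty]}_{\alpha,\beta}\asymp\rho+\kappa$, where*

$$\kappa=\sup_{B\in\mathcal B,\ P(B)>0}\frac{\|P(B\mid\mathcal A)-P(B)\|_p}{P(B)^{1/p}}.$$

*(iii) If $\alpha+\beta>1$, then $1\wedge\lambda^{[\infty]}_{\alpha,\beta}\asymp1\wedge(\rho+\lambda_{\alpha,\beta})$.*

### 2.2. Examples

In both examples Assumption A holds, $\mathcal A=\sigma(\xi)$, $\mathcal B=\sigma(\zeta)$ and $0<\eta\leqslant1$.

**Resampling**

Let $\zeta=\xi$ with probability $\eta$, and otherwise let $\zeta$ be an independent copy of $\xi$. The choice is made independently of both variables. Then $\Delta f(\zeta)=\eta(f(\xi)-Ef(\xi))$. For nonconstant $\xi$ we get $\rho=\eta$ and $\eta\leqslant\|\Delta\|_{s\to s}\leqslant2\eta$ for every $s$.

Suppose that $\xi$ is a symmetric sign. An admissible $Y$ has $\|\Delta Y\|_\infty\leqslant\eta v^{-1/2}$, so the expression in (2.1) is at most $\eta\sqrt u$. Equality holds for $u=v=m\wedge(p/2)$ and $Y=\zeta/\sqrt v$. Theorem 2.1 gives

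$$\lambda^{[m]}\asymp1\wedge\big(\eta\sqrt{m\wedge p}\big).$$

Now suppose that $\xi$ is uniform on $[0,1]$. Take $u=v=m\wedge(p/\max\{2,\log p\})$. Let $Y$ take each of the values $\pm1$ with probability $1/(2v)$ and vanish otherwise. The expression in (2.1) is then $\eta u^{1-u/p}\geqslant\eta u/e$. Together with (2.2), this gives

$$\lambda^{[m]}\asymp\min\{1,\ \eta m,\ \eta p/\log p\}. \tag{2.3}$$

The two pairs have comparable coefficients at every point of the line $\alpha+\beta=1$, yet their copies behave differently. Hence the orders of these coefficients alone cannot determine $\lambda^{[m]}$ up to absolute constants.

**Erasure**

Let $\xi$ be a symmetric sign and $\zeta=\xi I(D)$, where $D$ is independent of $\xi$ and $P(D)=\delta=\eta^{1/\alpha}$. With $b=(f(1)-f(-1))/2$, we have

$$\Delta f(\zeta)=\delta b\xi,\qquad\|f(\zeta)\|_s\geqslant\delta^{1/s}|b|,$$

with equality for $f(y)=y$. Therefore $\|\Delta\|_{s\to s}=\delta^{1-1/s}$, and in particular

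$$\lambda=\eta,\qquad\rho=\eta^\theta. \tag{2.4}$$

This pair provides the lower bounds in Theorem 2.2 and Corollary 2.2.

## 3. Proofs of the main results

By martingale convergence, the coefficient of infinitely many independent pairs is the increasing limit of the coefficients of the first $m$ pairs. Also $M_m\uparrow M_\infty$. We may therefore work with finite $m$.

We extend all operators to complex functions. A real operator from $L_s$ to $L_s$, $s<\infty$, keeps its norm under this extension, because $|z|^s$ is a constant multiple of $\int_0^{2\pi}|\mathrm{Re}(e^{it}z)|^sdt$. Between different exponents, the norm at most doubles.

For independent pairs, let $\Delta_j$ be the operator of the $j$th pair, and let $E_j$ send a $\mathcal B_j$-measurable variable to its expectation. Define operators $U_d$ by

$$\Phi(z)=\bigotimes_{j=1}^m(E_j+z\Delta_j)=\sum_{d=0}^mz^dU_d,\qquad z\in\mathbb C.$$

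Independence gives $E(\prod_jY_j\mid\bigvee_j\mathcal A_j)=\prod_jE(Y_j\mid\mathcal A_j)$ for bounded $\mathcal B_j$-measurable $Y_j$. Hence $\Phi(1)$ is the conditional expectation given $\bigvee_j\mathcal A_j$, while $\Phi(0)$ is the expectation. With $q=1/\beta$ and $p=1/(1-\alpha)$, it follows that

$$\lambda_{\alpha,\beta}\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)=\Big\|\sum_{d\geqslant1}U_d\Big\|_{q\to p},\qquad U_1F=\sum_{j=1}^m\Delta_jE(F\mid\mathcal B_j). \tag{3.1}$$

We need five lemmas. The first is a standard consequence of Minkowski's integral inequality; see Beckner (1975).

**LEMMA 3.1.** *If $1\leqslant q\leqslant p<\infty$, then bounded linear operators $S_j$ from complex $L_q$ spaces to complex $L_p$ spaces satisfy*

$$\Big\|\bigotimes_{j=1}^mS_j\Big\|_{q\to p}\leqslant\prod_{j=1}^m\|S_j\|_{q\to p}.$$

The second compares $E|1+Z|^p$ with the moments of $Z$.

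**LEMMA 3.2.** *Let $p\geqslant2$, and let $Z\in L_p$ be complex with $EZ=0$. Then*

$$1+2^{1-p}E|Z|^p\leqslant E|1+Z|^p\leqslant1+\sum_{2\leqslant j<p}\frac{p^j}{j!}E|Z|^j+E|Z|^p,$$

*where $j$ runs over integers.*

*Proof.* Apply Clarkson's inequality $|x+y|^p+|x-y|^p\geqslant2|x|^p+2|y|^p$ with $x=1+Z/2$ and $y=Z/2$. Since $E|1+Z/2|^p\geqslant1$, the lower bound follows.

For complex $z$ and $t\geqslant0$, the second derivative of $t\mapsto|1+tz|^p$ is at most $p(p-1)(1+t|z|)^{p-2}|z|^2$. Integrating twice gives

$$|1+z|^p-1-p\,\mathrm{Re}\,z\leqslant(1+|z|)^p-1-p|z|.$$

Let $J$ be the largest integer smaller than $p$. For $y\geqslant0$ we have $(1+y)^{p-J}\leqslant1+y^{p-J}$. Integrating this $J$ times gives

$$(1+y)^p\leqslant\sum_{j=0}^J\binom pjy^j+y^p.$$

Combine the two inequalities, use $\binom pj\leqslant p^j/j!$, and take expectations. □

The next lemma is the main step. It shows that the dependence in one pair can be multiplied by a complex number of order $1/M_m$ at the cost of a factor $e^{1/m}$ in the norm.

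**LEMMA 3.3.** *Suppose that Assumption A holds and $m<\infty$. If $|z|M_m(\mathcal A,\mathcal B)\leqslant1/100$, then every complex $Y\in L_p(\mathcal B)$ satisfies*

$$\|EY+z\Delta Y\|_p\leqslant e^{1/m}\|Y\|_p.$$

*Proof.* By homogeneity and continuity, we may assume that $EY=1$. Put

$$Z=Y-1,\qquad H=z\Delta Z,\qquad\ell=\log E|Y|^p+p/m.$$

Then $EZ=EH=0$ and $\ell\geqslant p/m$. We have to show that $E|1+H|^p\leqslant e^\ell$.

Suppose first that $\ell\geqslant p$. Since $\|\Delta\|_{p\to p}=M_1\leqslant M_m$ and $\|Z\|_p\leqslant2e^{\ell/p}$,

$$\|1+H\|_p\leqslant1+e^{\ell/p}/50\leqslant e^{\ell/p}.$$

Now suppose that $\ell<p$, and put $v=p/\ell\in(1,m]$. By convexity of the exponential function,

$$1+E|Z|^2=E|Y|^2\leqslant e^{2/v}\leqslant1+7/v.$$

By Lemma 3.2 and $p^{1/p}\leqslant e^{1/e}$,

$$E|Z|^p\leqslant2^p(e^\ell-1)\leqslant(2e)^p\ell=(2e)^pp/v\leqslant8^p/v.$$

Let $\max\{2,\ell\}\leqslant s\leqslant p$ and $u=p/s$. The last two estimates show that $(u,v,\mathrm{Re}\,Z/8)$ and $(u,v,\mathrm{Im}\,Z/8)$ are admissible. Therefore

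$$\|H\|_s\leqslant\frac{16|z|M_m}u\Big(\frac uv\Big)^{1/s}\leqslant\frac s{6p}\Big(\frac\ell s\Big)^{1/s}. \tag{3.2}$$

We use this to bound the terms of Lemma 3.2, applied to $H$.

If $2\leqslant j<\ell$, then (3.2) with $s=\ell$ gives $\|H\|_j\leqslant\|H\|_\ell\leqslant\ell/p$. Hence

$$\frac{p^j}{j!}E|H|^j\leqslant\frac{\ell^j}{j!}.$$

If $\max\{2,\ell\}\leqslant j<p$, then (3.2) with $s=j$ and $j^j\leqslant e^jj!$ give

$$\frac{p^j}{j!}E|H|^j\leqslant\Big(\frac e6\Big)^j\ell\leqslant2^{-j}\ell.$$

These terms sum to at most $\ell/2$. Finally, (3.2) with $s=p$ gives $E|H|^p\leqslant\ell/2$. Altogether,

$$E|1+H|^p\leqslant1+\ell+\sum_{j\geqslant2}\frac{\ell^j}{j!}=e^\ell.\qquad\square$$

In the opposite direction, the first-order term $U_1$ already has norm at least a constant multiple of $M_m$.

**LEMMA 3.4.** *Suppose that Assumption A holds and that the pairs are $m<\infty$ independent copies of $(\mathcal A,\mathcal B)$. For every admissible $(u,v,Y)$,*

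$$u(v/u)^{u/p}\|\Delta Y\|_{p/u}\leqslant96\|U_1\|_{p\to p}.$$

*If $|Y|\leqslant2$, the norm on the right may be replaced by $\|U_1\|_{\infty\to p}$.*

*Proof.* Put $N=\lfloor v\rfloor$, $Y'=YI(|Y|\leqslant2)$ and $Y''=Y-Y'$. A subscript $j$ denotes the $j$th copy of a variable. We construct one test function for $Y'$ and one for $Y''$.

Let $f=(Y'-EY')/4$, so that $|f|\leqslant1$, $Ef=0$ and $NEf^2\leqslant1/16$. Define

$$F'=\mathrm{Im}\prod_{j=1}^N\Big(\sqrt{1-f_j^2}+if_j\Big).$$

Each factor has modulus one, so $|F'|\leqslant1$. Each factor has the real mean $\mu=E\sqrt{1-f^2}\geqslant1-Ef^2$. Thus $E(F'\mid\mathcal B_j)=\mu^{N-1}f_j$ for $j\leqslant N$, and $\mu^{N-1}\geqslant15/16$. By (3.1),

$$\Big\|\sum_{j=1}^N\Delta_jY_j'\Big\|_p\leqslant\frac{64}{15}\|U_1\|_{\infty\to p}. \tag{3.3}$$

Next let $F''=\sum_{j\leqslant N}Y''_j$. Since $Y''$ is either zero or larger than 2 in modulus, $(1+|Y''|/2)^p\leqslant1+|Y|^p$. Hence

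$$E|F''/2|^p\leqslant\prod_{j=1}^NE(1+|Y_j''|/2)^p\leqslant(1+1/v)^N\leqslant e.$$

So $\|F''\|_p\leqslant2\sqrt e$, while $U_1F''=\sum_{j\leqslant N}\Delta_jY_j''$. Writing $X_j=\Delta_jY_j$ and adding (3.3), we obtain

$$\Big\|\sum_{j=1}^NX_j\Big\|_p\leqslant8\|U_1\|_{p\to p}. \tag{3.4}$$

It remains to bound this sum from below. The bound is that of Latała (1997), and we include a short proof.

Put $s=p/u\geqslant2$, $k=\lfloor u\rfloor\geqslant u/2$ and $l=\lfloor N/k\rfloor\geqslant v/(4u)$. Multiply the $X_j$ by independent symmetric signs, and let $V_1,\dots,V_k$ be sums of the resulting variables over disjoint groups of $l$ indices. Since the $X_j$ are independent and centered, symmetrization gives

$$\Big\|\sum_{a=1}^kV_a\Big\|_p\leqslant2\Big\|\sum_{j=1}^NX_j\Big\|_p.$$

By symmetry and $s\geqslant2$,

$$2E(V_a^+)^s=E|V_a|^s\geqslant E\Big(\sum_{j=1}^lX_j^2\Big)^{s/2}\geqslant lE|\Delta Y|^s.$$

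The inequality of arithmetic and geometric means gives $|\sum_aV_a|^{ks}\geqslant k^{ks}\prod_a(V_a^+)^s$. Since $ks\leqslant p$ and the $V_a$ are independent,

$$\Big\|\sum_{a=1}^kV_a\Big\|_p\geqslant k(l/2)^{1/s}\|\Delta Y\|_s\geqslant\frac16\,u(v/u)^{1/s}\|\Delta Y\|_s.$$

With (3.4), this proves the first assertion. If $|Y|\leqslant2$, then $Y''=0$ and (3.3) can be used in place of (3.4). □

The last lemma lets us separate $U_1$ from the terms of higher order.

**LEMMA 3.5.** *For $0\leqslant t\leqslant1$ and $1\leqslant p,q\leqslant\infty$,*

$$\|\Phi(t)-\Phi(0)\|_{q\to p}\leqslant\|\Phi(1)-\Phi(0)\|_{q\to p}.$$

*Proof.* Write $E_j+t\Delta_j=(1-t)E_j+t(E_j+\Delta_j)$ and expand the product. This shows that $\Phi(t)-\Phi(0)$ is a convex combination of the operators

$$F\mapsto E\Big(F\Bigm|\bigvee_{j\in S}\mathcal A_j\Big)-EF,\qquad S\subset\{1,\dots,m\}.$$

Each of them is $\Phi(1)-\Phi(0)$ followed by a conditional expectation. □

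*Proof of Theorem 2.1.* Let $M=\max_jM_m(\mathcal A_j,\mathcal B_j)$, which is finite by (2.2). If $M=0$, all $\Delta_j$ vanish and there is nothing to prove.

Otherwise, Lemmas 3.1 and 3.3 give $\|\Phi(z)\|_{p\to p}\leqslant e$ for $|z|\leqslant1/(100M)$. Cauchy's estimate yields

$$\|U_d\|_{p\to p}\leqslant e(100M)^d,\qquad d\geqslant1. \tag{3.5}$$

If $100M\leqslant1/2$, summing (3.5) shows that the coefficient in (3.1) is at most $200eM\leqslant600M$. If $100M>1/2$, that coefficient is at most $2\leqslant400M$. This proves (i) and the upper bound in (ii).

For identical copies, Lemmas 3.4 and 3.5 and the bound (3.5) give

$$\lambda^{[m]}\geqslant t\|U_1\|_{p\to p}-\sum_{d\geqslant2}t^d\|U_d\|_{p\to p}\geqslant\frac{tM}{96}-2e(100tM)^2$$

whenever $0\leqslant t\leqslant1$ and $100tM\leqslant1/2$. Choose $t=1\wedge(10^{-8}/M)$. The right side is then at least $tM/200=(M\wedge10^{-8})/200$, which is the lower bound in (ii). □

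When $\mathcal A_j=\mathcal B_j$, the operator $U_d$ is the Hoeffding projection of order $d$. In that case (2.2) and (3.5) recover the estimate of Kwapień (2010).

*Proof of Corollary 2.1.* The Riesz–Thorin theorem gives $\|\Delta\|_{s\to s}\leqslant\max\{\lambda,\rho\}$ for $2\leqslant s\leqslant p$. The upper bound now follows from (2.2) and Theorem 2.1.

Clearly $\lambda^{[\infty]}\geqslant\lambda$. Let $Y$ be bounded with $EY^2=1$. For $m=\infty$ and large $v$, the triple $(p/2,v,Y/\sqrt v)$ is admissible, and its value in (2.1) is $\sqrt{p/2}\,\|\Delta Y\|_2$. Hence $M_\infty\geqslant\sqrt{p/2}\,\rho$, and Theorem 2.1 gives the lower bound.

The order $p/\log p$ is attained in (2.3) with $m=\infty$ and small $\eta$. □

*Proof of Theorem 2.2.* Put $\delta=\eta^{1/\alpha}$, so that $\sqrt\delta=\eta^\theta$. Note also that $1/2-1/p=(\alpha-\beta)/2$.

Consider any pair with $\lambda\leqslant\eta$. An admissible triple satisfies $\|\Delta Y\|_{p/u}\leqslant\|\Delta Y\|_p\leqslant\eta v^{-1/p}$ and $u(v/u)^{u/p}\leqslant\sqrt{uv}$. Therefore

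$$M_m\leqslant\sqrt{m\wedge p}\;m^{(\alpha-\beta)/2}\eta.$$

Interpolating between $\|\Delta\|_{1\to1}\leqslant2$ and $\|\Delta\|_{p\to p}\leqslant\eta$ gives $\|\Delta\|_{s\to s}\leqslant2\delta^{1-1/s}$ for $2\leqslant s\leqslant p$. If $p\delta\leqslant1$, then (2.2) yields

$$M_m\leqslant2\sup_{2\leqslant s\leqslant p}(p\delta)^{1-1/s}=2\sqrt p\,\eta^\theta.$$

If $p\delta>1$, the third term of the minimum in the theorem exceeds the first and can be ignored. Theorem 2.1(i) and $W_m(\eta)\leqslant2$ now give the upper bound.

For the lower bound, take the erasure pair of Section 2.2 and put

$$v=m\wedge\delta^{-1},\qquad u=v\wedge(p/2),\qquad Y=(v\delta)^{-1/p}\zeta.$$

This triple is admissible, since $vE|Y|^p=1$ and $vEY^2=(v\delta)^{1-2/p}\leqslant1$. Moreover $|\Delta Y|=\eta v^{-1/p}$, and $u(v/u)^{u/p}=\sqrt{uv}$ for both possible values of $u$. Thus

$$M_m\geqslant\sqrt u\,v^{(\alpha-\beta)/2}\eta.$$

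If $v=m$, the right side is $\sqrt{m\wedge(p/2)}\,m^{(\alpha-\beta)/2}\eta$. If $v=1/\delta$, it is $\sqrt{u\delta}=1\wedge\sqrt{p\delta/2}$. In either case Theorem 2.1(ii) gives the required bound. □

*Proof of Corollary 2.2.* Apply Corollary 2.1 and Theorem 2.2 to the pairs $(\mathcal F_1^k,\mathcal F_{k+n}^\infty)$, interchanging the two $\sigma$-algebras if $\alpha<\beta$. Taking suprema over $k$ and $m$ gives (i) and the first assertion of (ii). The latter gives the implication in (iii).

For the construction in (ii), choose positive integers $a_l$ with $a_{l+1}>a_l+l$. For each $l\geqslant1$, place an erasure pair with $\eta=r(l)$ at the indices $a_l$ and $a_l+l$, in reverse order if $\alpha<\beta$. Rescale its entries to have variance one. Put symmetric signs at the remaining indices, and take all these pairs and signs independent.

A past and a future at distance $n$ separate at most one pair, and that pair has $l\geqslant n$. Adjoining independent variables to either side changes neither $\lambda$ nor $\rho$, since they can be integrated out. By (2.4), $\lambda(n)=r(n)$ and $\rho(n)=r(n)^\theta$. Corollary 2.1 gives $\lambda^{[\infty]}(n)\geqslant c\,r(n)^\theta$.

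Finally, take $r(n)=n^{-1/\theta^2}$. Then $\sum_n\lambda(n)^\gamma<\infty$ for every $\gamma>\theta^2$. By monotone convergence, however,

$$\sup_m\sum_n\lambda^{[m]}(n)^\theta=\sum_n\lambda^{[\infty]}(n)^\theta=\infty.\qquad\square$$

For Theorem 2.3 we use three published inequalities. They are due to Rosenthal (1970), Stein and Weiss (1959), and Ball, Carlen and Lieb (1994), respectively.

**LEMMA 3.6.** *(a) For $p\geqslant2$ and independent centered $X_j$,*

$$\Big\|\sum_jX_j\Big\|_p\leqslant C_p\Big\{\Big(\sum_j\|X_j\|_2^2\Big)^{1/2}+\Big(\sum_j\|X_j\|_p^p\Big)^{1/p}\Big\}.$$

*(b) Let $1\leqslant r_0<r<r_1<\infty$ and $1/r=(1-t)/r_0+t/r_1$. Suppose that a linear operator $S$ satisfies $\|SI(B)\|_{r_i}\leqslant K_iP(B)^{1/r_i}$ for all events $B$ and $i=0,1$. Then $\|SY\|_r\leqslant C_{r_0,r,r_1}K_0^{1-t}K_1^t\|Y\|_r$ for all simple $Y$.*

*(c) For $1<q\leqslant2$ and complex $x,y\in L_q$,*

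$$\|x+y\|_q^2+\|x-y\|_q^2\geqslant2\|x\|_q^2+2(q-1)\|y\|_q^2.$$

*Proof of Theorem 2.3.* Write $q=1/\beta$ and $\Lambda=\lambda^{[\infty]}_{\alpha,\beta}$.

Let $X\in L_2(\mathcal A)$ and $Y\in L_2(\mathcal B)$ be standardized, with correlation $r>0$. By the bivariate central limit theorem, the covariance of the signs of $\sum_{j\leqslant m}X_j$ and $\sum_{j\leqslant m}Y_j$ tends to $(2/\pi)\arcsin r\geqslant2r/\pi$. Hence, in all three cases,

$$\Lambda\geqslant2\rho/\pi. \tag{3.6}$$

(i) Here $\lambda_{\alpha,\beta}\leqslant\rho$ for every pair, by monotonicity of the $L_s$ norms. The theorem of Csáki and Fischer gives $\Lambda\leqslant\rho$, and (3.6) gives the reverse bound.

(ii) Here $2<p<q\leqslant\infty$. Put $K=\rho+\kappa\leqslant3$.

We first bound the terms of order at least two. Since $|\Delta I(B)|\leqslant1$, we have $\|\Delta I(B)\|_{4p}\leqslant\kappa^{1/4}P(B)^{1/(4p)}$. Lemma 3.6(b), with $(r_0,r,r_1)=(p,2p,4p)$ and $t=2/3$, gives $\|\Delta\|_{2p\to2p}\leqslant C\sqrt\kappa$.

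By the Riesz–Thorin theorem, $\|\Delta\|_{s\to s}\leqslant C\sqrt K$ for $2\leqslant s\leqslant p$. Apply (2.2) and (3.5) to the exponents $(\alpha,1-\alpha)$, which satisfy Assumption A with the same $p$. Uniformly in $m$, we obtain

$$\|U_d\|_{q\to p}\leqslant\|U_d\|_{p\to p}\leqslant(C\sqrt K)^d. \tag{3.7}$$

Next we bound $U_1$. Fix a finite $r\in(p,q]$, let $F$ be real with $\|F\|_q\leqslant1$, and put $f_j=E(F\mid\mathcal B_j)-EF$. The map $F\mapsto(f_j)$ has norm at most 1 from $L_2$ to $\ell_2(L_2)$, by orthogonality. It has norm at most 2 from $L_\infty$ to $\ell_\infty(L_\infty)$. By interpolation,

$$\sum_j\|f_j\|_2^2\leqslant1,\qquad\sum_j\|f_j\|_r^r\leqslant2^r.$$

Consequently $G(y)=\sum_jP(|f_j|>y)\leqslant y^{-2}\wedge(2/y)^r$. Write $f_j=\int_0^\infty\{I(f_j>y)-I(f_j<-y)\}\,dy$. Minkowski's inequality gives

$$\Big(\sum_j\|\Delta_jf_j\|_p^p\Big)^{1/p}\leqslant2\kappa\int_0^\infty G(y)^{1/p}dy\leqslant C\kappa,$$

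where the integral converges because $2<p<r$. Also $\sum_j\|\Delta_jf_j\|_2^2\leqslant\rho^2$. Since $U_1F=\sum_j\Delta_jf_j$ is a sum of independent centered variables, Lemma 3.6(a) yields $\|U_1\|_{q\to p}\leqslant CK$.

For small $K$, the terms in (3.7) with $d\geqslant2$ sum to at most $CK$. Thus $\Lambda\leqslant CK$. For the remaining $K$, this follows from $\Lambda\leqslant2$.

For the lower bound, apply Lemma 3.4 with $Y=I(B)$, $u=1$, $v=1/P(B)$ and $m\geqslant v$. This gives $\sup_m\|U_1\|_{\infty\to p}\geqslant\kappa/96$. By Lemma 3.5 and (3.7),

$$\Lambda\geqslant t\kappa/96-Ct^2K$$

for all $t>0$ below a threshold depending only on $(\alpha,\beta)$. Adding (3.6) gives $2\Lambda\geqslant tK/96-Ct^2K$. A sufficiently small fixed $t$ now gives $\Lambda\geqslant cK$.

(iii) Here $1<q<p$ and $p>2$. Put $K=\rho+\lambda_{\alpha,\beta}$. The lower bound follows from (3.6) and $\Lambda\geqslant\lambda_{\alpha,\beta}$. For the upper bound, we may assume that $K$ is positive and small.

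We claim that every complex centered $Z$ satisfies

$$\|1+Z\|_q^p\geqslant1+c\big(\|Z\|_{q\wedge2}^2+\|Z\|_q^p\big). \tag{3.8}$$

If $q\geqslant2$, then $\|1+Z\|_q^2\geqslant1+\|Z\|_2^2$, and Lemma 3.2 gives $\|1+Z\|_q^q\geqslant1+2^{1-q}\|Z\|_q^q$. If $q<2$, then Lemma 3.6(c) with $x=1+Z/2$ and $y=Z/2$ gives $\|1+Z\|_q^2\geqslant1+\frac{q-1}2\|Z\|_q^2$. In both cases (3.8) follows from the inequality $(1+b)^a\geqslant1+\max\{b,b^a\}$, valid for $a\geqslant1$ and $b\geqslant0$.

For centered $Z\in L_q(\mathcal B)$ and $H=z\Delta Z$, we have

$$\|H\|_2\leqslant2|z|K\|Z\|_{q\wedge2},\qquad\|H\|_p\leqslant2|z|K\|Z\|_q.$$

Lemma 3.2 gives $E|1+H|^p\leqslant1+C(\|H\|_2^2+\|H\|_p^p)$. Comparing this with (3.8), we find $c_1>0$ such that $\|1+H\|_p\leqslant\|1+Z\|_q$ whenever $|z|K\leqslant c_1$.

By homogeneity and continuity, each $E_j+z\Delta_j$ is then a contraction from $L_q$ to $L_p$. Lemma 3.1 and Cauchy's estimate give $\|U_d\|_{q\to p}\leqslant(K/c_1)^d$, uniformly in $m$. By (3.1), $\Lambda\leqslant2K/c_1$ when $K\leqslant c_1/2$, which proves (iii). □
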